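# RankLasso without the linearity condition: the worst-case number of false discoveries for generic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** RankLasso selects predictors in a monotone single index model by applying Lasso to the ranks of the responses. Its guarantees assume that the conditional mean of the predictors given the index is linear. We determine how far this assumption can be removed in the following setting. The $s$ relevant predictors are i.i.d., $s\to\infty$, and $n\gg s^2\log p$. Their coefficients have comparable sizes, random signs and slightly perturbed magnitudes. All $p$ predictors are subgaussian and uncorrelated, and the irrelevant ones are otherwise arbitrary.

For suitably tuned RankLasso, the number of irrelevant predictors that overtake a relevant one is asymptotically at most an explicit number $N(\gamma)$, which depends on the signal strength $\gamma$ but not on $p$. Every integer below $N(\gamma)$ is reached by an example that defeats all tuning parameters, thresholds and monotone adaptive weights. For normal relevant predictors with asymptotically equal effects, linearity can be dropped if the correlation between the index and the population rank of the response exceeds a constant close to $0.265$, and cannot be dropped below it. The proof rests on a second-order expansion of the parameter estimated by RankLasso, with a remainder of optimal order.

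List of keywords: Lasso, linearity condition, lower bounds, model selection, ranks, single index model

## 1 Introduction

A robust selection method should find the relevant predictors when little is known about how they act on the response. A standard framework for this task is the single index model
$$Y=g(\beta'X,\varepsilon),\tag{1}$$
where $X\in\mathbb R^p$, the link $g$ is unknown and strictly increasing in its first argument, and the noise $\varepsilon$ is independent of $X$. The aim is to recover $T=\{j:\beta_j\ne0\}$ from $n$ independent copies $(X^{(i)},Y^{(i)})$. With $R_i=\#\{l:Y^{(l)}\le Y^{(i)}\}$, RankLasso is
$$\hat\theta\in\arg\min_\theta\ Q(\theta)+\lambda|\theta|_1,\qquad Q(\theta)=\frac1{2n}\sum_{i=1}^n\left(R_i/n-1/2-\theta'X^{(i)}\right)^2 .$$

The method goes back to [19, 20]. Rejchel and Bogdan [16] proved that it separates relevant from irrelevant predictors without the irrepresentable condition, and that its thresholded and weighted versions are selection consistent. They need a sample size of order $s^2\log p$, where $s=|T|$. Like the classical theory of link violation [5, 14], they also need the *linearity condition*: $\mathbb E(X\mid\beta'X)$ is linear in $\beta'X$. They argue that this is mild for large $p$ by appealing to Hall and Li [8].

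The theorem of [8] and its refinements [11, 18] give approximate linearity for most directions in $\mathbb R^p$. They do not cover vectors on a fixed small support. Moreover, selection requires an error below $s^{-1/2}$ in every coordinate. Erdogdu, Bayati and Dicker [7] obtain such sup-norm accuracy for smooth links under conditional moment assumptions. For an uncorrelated irrelevant predictor, however, those assumptions include linearity itself. Li [13] showed that nonlinear dependence between predictors can mislead regression analysis. To our knowledge, its worst-case cost in model selection has not been computed.

In this paper we compute that cost for RankLasso. We fix the support, take generic coefficients on it, and assume that quadratic forms of the relevant predictors concentrate. The irrelevant predictors are restricted only through their covariance matrix and marginal tails. We show that, to leading order, the failure of linearity then acts through the single variable $\sum_j\beta_j^2X_j^2$. Its effect has the same order $s^{-1/2}$ as the coefficients, so the outcome is decided by constants. We find these constants for uncorrelated designs with i.i.d. relevant predictors, as $s\to\infty$. The least favourable responses turn out to be left-censored. Our lower bounds concern RankLasso and its modifications, not all possible procedures.

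Section 2 contains the results and an outline of their proofs. Section 3 evaluates the constants. Full proofs are in the appendix.

## 2 Model selection properties of RankLasso without linearity

### 2.1 Assumptions and notation

We take $T=\{1,\dots,s\}$ with $s\ge3$, and write $T'$ for its complement. Throughout, $\mathbb EX=0$, $H=\mathbb EXX'$ and $H_{jj}=1$. The constant $L\ge1$ does not depend on $s$, $p$ or $n$.

**Assumption 1.** The eigenvalues of $H$ are at most $L$, and $\mathbb E\exp(X_j^2/L)\le2$ for all $j$. For every symmetric matrix $\Gamma$ with Frobenius norm $\|\Gamma\|_F\le1$,
$$\mathbb E\exp\left(|X_T'\Gamma X_T-\mathbb EX_T'\Gamma X_T|/L\right)\le2.\tag{2}$$

Condition (2) involves only the relevant predictors. By the Hanson–Wright inequality it holds if they are independent and uniformly subgaussian [17], and more generally under convex concentration [1]. It is an exponential version of the second order correlation condition of [3].

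**Assumption 2.** Fix $a_1,\dots,a_s\in[1/L,L]$ with $\sum_j a_j^2=s$. The coefficient vector is $\beta=\tilde\beta/|\tilde\beta|_2$, where $\tilde\beta_{T'}=0$ and
$$\tilde\beta_j=\sigma_j\left(a_j+U_j/\log s\right),\qquad j\in T.$$
The $\sigma_j$ are uniform signs and the $U_j$ are uniform on $[0,1]$. They are independent of each other, of the predictors and of the noise.

Thus $|\beta_j|=(a_j+o(1))/\sqrt s$. Random signs are familiar from Lasso theory [6]. The small perturbation of the magnitudes lets us avoid all smoothness assumptions on $g$.

The symbol $\mathbb E$ refers to $(X,\varepsilon)$ with $\beta$ fixed, and $\mathbb E_\beta$ refers to $\beta$. We also use the following notation:

- $G$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$;
- $Z=\beta'X$, $S=\sum_{j\in T}\beta_j^2X_j^2$ and $v=\mathbb E[XS]$;
- $F$ is the distribution function of $Y$, and $f(z)=\mathbb EF(g(z,\varepsilon))$;
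- $c_1(f)=\mathbb E\,Gf(G)$ and $c_2(f)=\mathbb E(G^2-1)f(G)$, abbreviated to $c_1,c_2$;
- $\mu=\mathbb E[XF(Y)]=\mathbb E[Xf(Z)]$ and $\gamma_\beta=\beta'\mu/\beta'H\beta$;
- $\beta_{\min}=\min_{j\in T}|\beta_j|$.

The function $f$ is nondecreasing with values in $[0,1]$. Up to the factor $(n-1)/n$, RankLasso estimates $H^{-1}\mu$, and $\gamma_\beta$ is the signal strength of [16]. If $H=I$ and $F$ is continuous, then $\sqrt{12}\,\gamma_\beta=\mathrm{Corr}(F(Y),Z)$.

### 2.2 The parameter estimated by RankLasso

Under linearity, $\mu=\gamma_\beta H\beta$ [16, Theorem 1]. The next result replaces this identity.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For a nondecreasing $f:\mathbb R\to[0,1]$, define $r(f)\in\mathbb R^p$ by*
$$\mathbb E[Xf(Z)]=c_1(f)H\beta+\tfrac12c_2(f)\,v+r(f).\tag{3}$$
*For every $q\in[2,\infty)$ there is $K=K(L,q)$ such that $|v|_2\le K/\sqrt s$ and*
$$\Big(\mathbb E_\beta\sup_f|r(f)|_q^q\Big)^{1/q}\le K\,\frac{\min(p,s^2)^{1/q}}{s}.\tag{4}$$

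The bound stops growing at $p=s^2$. With $q=12$, Markov's inequality shows that, for every $p$, the event
$$\mathcal B=\Big\{\beta:\ \sup_f|r(f)|_\infty\le s^{-3/4}\Big\}$$
has probability $1-O(1/s)$. The order of (4) cannot be improved.

**Theorem 2.** *For every $p\ge2s$ there is a design with a density, $H=I$, standard normal marginals and $X_T\sim N(0,I)$, which has the following property. Fix a link and a noise law with $c_2\ne0$. For all large $s$, every $\beta$ allowed by Assumption 2 and every $q\ge2$,*
$$|r(f)|_q\ge|\mu_{T'}|_q\ge c(L)\,|c_2|\,\frac{\min(p,s^2)^{1/q}}s ,$$
*where $c(L)>0$.*

In this design $Z$ is standard normal, so $c_2$ does not depend on $s$ or $\beta$. For $p\ge s^2$, the Euclidean distance from $\mu$ to the line spanned by $\beta$ stays bounded away from zero. A large number of predictors therefore does not guarantee approximate proportionality for sparse $\beta$.

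### 2.3 High-dimensional scenario

#### 2.3.1 Estimation error

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $|H^{-1}x|_\infty\le L|x|_\infty$ for all $x$. There is $K=K(L)$ with the following property. Let $a\in(0,1)$, $s\ge K$, $n\ge Ks^2\log(2p/a)$ and $\lambda\ge s^{-2/3}$. For every $\beta\in\mathcal B$, every link and every noise law, with probability at least $1-a$,*
$$\left|\hat\theta-\gamma_\beta\beta-\tfrac12c_2H^{-1}v\right|_\infty\le K\lambda.\tag{5}$$

This is the sup-norm bound of [16] with one additional term. That term has Euclidean norm $O(s^{-1/2})$, so it can be comparable to $\beta_{\min}$ in only boundedly many coordinates. We now determine how many.

#### 2.3.2 Separability and modifications of RankLasso

Fix a subgaussian variable $\xi$ with mean zero, variance one and
$$d=\mathbb E\xi^4-1-(\mathbb E\xi^3)^2>0.$$
Positivity excludes only two-point laws. A sequence of designs, indexed by $s$, is *admissible* if $H=I$, the relevant predictors are independent copies of $\xi$, and all predictors are subgaussian with a common constant. We let $s\to\infty$ and assume that
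$$\frac n{s^2\log p}\to\infty,\qquad \frac{\sum_ja_j^4}{s\min_ja_j^2}\to\rho.\tag{6}$$
Equal magnitudes give $\rho=1$. Probabilities now refer to both $\beta$ and the sample. The number of false discoveries needed to include all relevant predictors is
$$V=\#\Big\{l\notin T:\ |\hat\theta_l|\ge\min_{j\in T}|\hat\theta_j|\Big\}.$$

Define
$$A(t)=\tfrac12\phi(t)\Phi(t)+\int_t^\infty\phi^2(z)\,dz,\qquad B(t)=\tfrac12\phi(t)\big(t\Phi(t)+\phi(t)\big).$$
Since $A'=-B<0$, the function $A$ decreases from $1/(2\sqrt\pi)$ to $0$. For $0<\gamma<1/(2\sqrt\pi)$ put
$$h(\gamma)=\frac{B(A^{-1}(\gamma))}{\gamma},\qquad N(\gamma)=\frac{\rho\, d}{4}\,h(\gamma)^2.\tag{7}$$
Lemma 3 shows that $N$ is continuous and strictly decreasing from $\infty$ to $0$.

**Theorem 4.** *Suppose that Assumption 2 and (6) hold, the designs are admissible, and $s^{-2/3}\le\lambda=o(s^{-1/2})$. Fix $\gamma\in(0,1/(2\sqrt\pi))$. For every sequence of links and noise laws,*
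$$P\big(\gamma_\beta\ge\gamma\ \text{ and }\ V>N(\gamma)\big)\to0.$$
*If $\sqrt{N(\gamma)}<x<1$, then $\hat T=\{j:|\hat\theta_j|\ge x\gamma_\beta\beta_{\min}\}$ satisfies $P(\gamma_\beta\ge\gamma\text{ and }\hat T\ne T)\to0$.*

As in [16], the threshold depends on the unknown signal.

For the converse, *weighted RankLasso* means a minimizer of $Q(\theta)+\lambda_a\sum_jw(|\hat\theta_j|)|\theta_j|$, where $\lambda_a>0$ and $w:[0,\infty)\to[0,\infty]$ is nonincreasing.

**Theorem 5.** *Fix $\gamma\in(0,1/(2\sqrt\pi))$ and an integer $1\le k<N(\gamma)$. Under Assumption 2 and (6), there are admissible designs with $p=s+k$, a fixed link and normal noise such that, with probability tending to one:*

*(a) $\gamma_\beta\ge\gamma$;*

*(b) $V\ge k$ for all $\lambda\ge0$;*

*(c) for all tuning parameters, thresholds and weight functions, if plain, thresholded or weighted RankLasso selects all of $T$, then it selects all $k$ irrelevant predictors.*

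*If all $a_j=1$, then the conclusion of (c) holds as soon as one element of $T$ is selected.*

When $\xi$ has a density, this example satisfies all the distributional and monotonicity assumptions of [16] except linearity. Since $H=I$, even the irrepresentable condition holds.

Theorems 4 and 5 show that the worst-case asymptotic number of false discoveries is exactly $\lfloor N(\gamma)\rfloor$ whenever $N(\gamma)$ is not an integer. At integer values they leave a gap of one. In this setting, linearity is therefore dispensable for exact selection if $N(\gamma)<1$, and it cannot be dropped if $N(\gamma)>1$.

### 2.4 Outline of the proofs

Theorem 1 is proved by Fourier inversion, as are the fast rates of normal approximation for typical weighted sums in [3, 9]. Control of the second-order term through quadratic forms comes from [3]. The new difficulty is that arbitrarily many irrelevant predictors must be handled at once.

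At low frequencies we expand the characteristic function in the random signs, and combine Bessel's inequality with hypercontractivity. This replaces a union bound over predictors. High frequencies are reduced to moderate ones by conditioning on all but one binary digit of each $U_j$.

By (3), an irrelevant predictor gains a spurious coefficient through its covariance with $S$. Uncorrelated predictors must share the variance of $S$, which gives the factor $\rho d$ in (7). It remains to maximize $|c_2|/c_1$. Here the use of ranks matters: $f$ is a monotone conditional mean of a uniform variable. We solve this problem by Myerson's ironing argument [15]; see [10] for the general theory.

## 3 Numerical values

The table evaluates (7) at $\gamma=A(t)$ for normal relevant predictors with equal magnitudes, that is, $d=2$ and $\rho=1$.

| Censoring point $t$ | 0 | 1 | 1.39 | 2 | 3 |
|---|---|---|---|---|---|
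| Correlation $\sqrt{12}\,\gamma$ | 0.834 | 0.429 | 0.265 | 0.094 | 0.008 |
| $N(\gamma)$ | 0.05 | 0.56 | 1.00 | 2.01 | 4.50 |

The critical correlation is $\sqrt{12}A(t_*)\approx0.265$, where $t_*$ solves $B(t_*)=\sqrt2A(t_*)$. As $t\to\infty$, we have $A(t)\sim\phi(t)/2$ and $B(t)\sim t\phi(t)/2$. Hence
$$N(\gamma)\sim\tfrac12\rho d\log(1/\gamma)\qquad\text{as }\gamma\to0.$$

The simulations in [16] also use genotypes. For a standardized Binomial$(2,\pi)$ variable,
$$\mathbb E\xi^4=\frac1{2\pi(1-\pi)},\qquad(\mathbb E\xi^3)^2=\frac1{2\pi(1-\pi)}-2.$$
So $d=1$ for every common allele frequency $\pi$, and the critical correlation for $\rho=1$ is about $0.095$. The false predictors of Theorem 5 are then noisy versions of the dominance coding summed over the causal loci.

# APPENDIX

Constants $c,C>0$ may change from line to line. They do not depend on $s$, $p$ or $n$.

## A Results from Subsection 2.2

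Write $W=X_T$ and $\ell=\log s$, and let $\|\cdot\|_r$ be the $L^r$ norm with respect to $X$. Assumption 1 gives, for $r\ge2$,
$$\|x'W\|_r\le C\sqrt r\,|x|_2,\qquad\|W'\Gamma W-\mathbb EW'\Gamma W\|_r\le Cr\|\Gamma\|_F.\tag{8}$$
The first bound follows from (2) with $\Gamma=xx'/|x|_2^2$.

Call a complex random vector $e=(e_1,\dots,e_m)$ a *Bessel vector* if $|\mathbb E[e\zeta]|_2\le\|\zeta\|_2$ for every complex $\zeta\in L^2$. Both $X/\sqrt L$ and the constant $1$ are Bessel vectors. The property is preserved under taking subvectors and under multiplication by a random variable of modulus one. It implies $\|e_\alpha\|_2\le1$ for each $\alpha$.

For a real random vector $\Psi$ put
$$\mathrm{op}(\Psi)=\sup_{|x|_2=1}\|x'\Psi\|_2=\sup_{\|\zeta\|_2=1}|\mathbb E[\zeta\Psi]|_2 .$$
Matrices and tensors are treated as vectors. If $e$ is a Bessel vector, then $|\mathbb Ee_\alpha\Psi|_2\le\mathrm{op}(\Psi)$ and $\sum_\alpha|\mathbb Ee_\alpha\Psi|_2^2\le\mathbb E|\Psi|_2^2$. Therefore, for $q\ge2$,
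$$\sum_\alpha|\mathbb Ee_\alpha\Psi|_2^q\le\min\left\{m\,\mathrm{op}(\Psi)^q,\ \mathrm{op}(\Psi)^{q-2}\,\mathbb E|\Psi|_2^2\right\}.\tag{9}$$

The proof of Theorem 1 needs two lemmas. In both, $q>2$ is fixed and $s$ exceeds a constant depending on $L$ and $q$.

**Lemma 1.** *Fix a unit vector $b\in\mathbb R^s$ with $|b|_\infty\le2L/\sqrt s$. Let $\beta_j=\sigma_jb_j$ with independent uniform signs, and put*
$$\mathcal R_\omega=\exp(i\omega Z)-\exp(-\omega^2/2)\left\{1+i\omega Z-\tfrac{\omega^2}2(S-1)-\tfrac{\omega^2}2(\mathbb EZ^2-1)\right\}.$$
*For $0<\omega\le\ell^3$ and every Bessel vector $e$ of length $m$ that does not depend on $\sigma$,*
$$\left(\mathbb E_\sigma|\mathbb E[e\mathcal R_\omega]|_q^q\right)^{1/q}\le C\,\frac{\min(m,s^2)^{1/q}}s\left(\omega^2\exp(-\omega^2/8)\right)^{1-2/q}+C\omega\exp(-c\ell^2).$$

*Proof.* **Step 1: truncation.** Let $\mathcal G=\{|W|_\infty\le\ell,\ |S-1|\le1/2\}$. This event does not depend on $\sigma$. The matrix of the quadratic form $S$ has Frobenius norm at most $C/\sqrt s$, so Assumption 1 gives $P(\mathcal G^c)\le C\exp(-c\ell^2)$.

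By (8), $\|\mathcal R_\omega\|_4\le C\min(\omega,1)$ for every $\sigma$. The Bessel property and Hölder's inequality show that $\mathcal G^c$ contributes at most $C\omega\exp(-c\ell^2)$. From now on, every variable inside a norm or inside $\mathrm{op}$ is multiplied by $\mathbb I_{\mathcal G}$.

**Step 2: expansion in the signs.** Put
$$u_j=\omega b_jW_j,\quad y_j=\tan u_j,\quad w=\prod_j\cos u_j,\quad w_0=\exp(-\omega^2/2),\quad M=\mathbb Euu'.$$
On $\mathcal G$ we have $|u|_\infty\le C\ell^4/\sqrt s$ and $|u|_2^2=\omega^2S$. It follows that
$$|y_j-u_j|\le|u_j|^3,\qquad|y|_2\le C\omega,\qquad|y-u|_2\le\omega/\sqrt s.$$
Also $w=w_0\exp(-D)$, where $D=\omega^2(S-1)/2+D_4$ and $0\le D_4\le\sum_ju_j^4$. Both $w$ and $w_0$ are at most $\bar w=\exp(-\omega^2/4)$. Taylor's formula gives
$$|w-w_0|\le\bar w|D|,\qquad|w-w_0(1-D)|\le\bar wD^2.\tag{10}$$

Since $\exp(i\omega Z)=w\prod_j(1+i\sigma_jy_j)$, on $\mathcal G$ we have
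$$\mathcal R_\omega=\sum_{I\subset T}i^{|I|}\,\Psi_I\prod_{j\in I}\sigma_j,$$
where
$$\Psi_\emptyset=w-w_0(1-D)-w_0D_4,\qquad\Psi_{\{j\}}=wy_j-w_0u_j,\qquad\Psi_{\{j,l\}}=wy_jy_l-w_0M_{jl},$$
and $\Psi_I=w\prod_{j\in I}y_j$ for $|I|\ge3$. Let $\Psi^{(k)}=(\Psi_I\mathbb I_{\mathcal G})_{|I|=k}$. Parseval's identity gives $\mathbb E|\Psi^{(k)}|_2^2\le C$.

**Step 3: bounds for each degree.** We show that
$$\mathrm{op}(\Psi^{(k)})\le C\omega^2\exp(-\omega^2/8)\,s^{-1-(k-4)_+/5}\qquad\text{for all }k.\tag{11}$$
Let $\lesssim$ hide a factor $C(1+\omega)^C$. By (8) and Minkowski's inequality, for unit $x$,
$$\|D\|_4+\|M\|_F\lesssim\frac{\omega^2}{\sqrt s},\qquad\|x'u\|_4\lesssim\frac\omega{\sqrt s},$$
$$\|D_4\|_4+\big\||y-u|_2\big\|_4+\mathrm{op}(uu'-M)\lesssim\frac{\omega^2}s.$$
For $k\le3$ it suffices to prove $\mathrm{op}(\Psi^{(k)})\lesssim\bar w\omega^2/s$.

For $k=0$ this follows from (10). For $k=1$, apply (10) and Hölder's inequality to
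$$x'\Psi^{(1)}=(w-w_0)x'u+w\,x'(y-u).$$

For $k=2$, the identity $yy'-uu'=(y-u)y'+u(y-u)'$ gives $\mathrm{op}(yy'-M)\lesssim\omega^2/s$. The vector $\Psi^{(2)}$ is a subvector of $w(yy'-M)+(w-w_0)M$, and the bound follows.

For $k=3$, the vector $\Psi^{(3)}$ is a subvector of $w(yy'-M)\otimes y+wM\otimes y$. For any $\Psi$ vanishing outside $\mathcal G$ and any $\zeta$,
$$\sum_j|\mathbb E[\zeta y_j\Psi]|_2^2\le\mathrm{op}(\Psi)^2\sum_j\|\zeta y_j\|_2^2\le C\omega^2\,\mathrm{op}(\Psi)^2\|\zeta\|_2^2 .$$
Hence $\mathrm{op}((yy'-M)\otimes y)\lesssim\omega^2/s$. In addition, $\mathrm{op}(M\otimes y)=\|M\|_F\,\mathrm{op}(y)\lesssim\omega^2/s$.

For $k\ge4$, let $\tilde y$ be an independent copy of $y\mathbb I_{\mathcal G}$. Write $y'\tilde y=u'\tilde y+(y-u)'\tilde y$ and apply (8) conditionally on $\tilde y$. This gives $\|y'\tilde y\|_{2k}\le C\sqrt k\,\omega^2/\sqrt s$. The largest eigenvalue of a second moment matrix is at most its Frobenius norm, so $\mathrm{op}(y^{\otimes k})^2\le\|y'\tilde y\|_{2k}^k$. Each product $\prod_{j\in I}y_j$ occurs $k!$ times in $y^{\otimes k}$. Therefore
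$$\mathrm{op}(\Psi^{(k)})^2\le\frac{\bar w^2}{k!}\left(\frac{C\sqrt k\,\omega^2}{\sqrt s}\right)^k\le\bar w^2\left(\frac{C\omega^2}{\sqrt s}\right)^k.$$
As $\omega\le\ell^3$, this proves (11).

**Step 4: summation.** Bonami's inequality [4] states that a homogeneous multilinear polynomial of degree $k$ in uniform signs has $L^q$ norm at most $(q-1)^{k/2}$ times the Euclidean norm of its coefficients. It extends to complex coefficients by separating real and imaginary parts. The contribution of $\mathcal G$ is thus at most
$$\sum_k(q-1)^{k/2}\Big(\sum_\alpha|\mathbb Ee_\alpha\Psi^{(k)}|_2^q\Big)^{1/q}.$$
By (9) and (11), this is bounded by the first term in the lemma multiplied by
$$\sum_k(q-1)^{k/2}s^{-(1-2/q)(k-4)_+/5}.$$
This series is bounded for large $s$. ∎

**Lemma 2.** *Let $\beta$ follow Assumption 2 and put $\Omega=s^3$. For a Bessel vector $e$ that does not depend on $\beta$, define*
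$$J(e)=\int_{\ell^3}^\infty\left|\mathbb E[e\exp(i\omega Z)]\right|_q\,\exp\Big(-\frac{\omega^2}{4\Omega^2}\Big)\frac{d\omega}\omega .$$
*Then $(\mathbb E_\beta J(e)^q)^{1/q}\le Cs^{-2}$.*

*Proof.* Let $\tilde Z=\tilde\beta'X/\sqrt s$. Then $\tilde Z=\nu Z$ with $\nu=|\tilde\beta|_2/\sqrt s\in[1,2]$. After a change of variables, $J(e)$ is at most the same integral with $\tilde Z$ in place of $Z$ and with lower limit $\ell^3/2$.

Fix $\omega\ge\ell^3/2$. Write $U_j=\frac12+\sum_{k\ge1}2^{-k-1}\tau_{jk}$ with independent uniform signs $\tau_{jk}$. Choose $k\ge1$ such that $\omega_0=\omega2^{-k-1}/\ell\in[\ell,2\ell]$.

Condition on $\sigma$ and on all digits except the $k$-th ones. The products $\sigma_j\tau_{jk}$ remain independent uniform signs, and
$$e\exp(i\omega\tilde Z)=e^\circ\exp(i\omega_0Z^\circ),\qquad Z^\circ=s^{-1/2}\sum_j\sigma_j\tau_{jk}W_j .$$
Here $e^\circ$ is $e$ multiplied by a variable of modulus one that does not involve these signs. So $e^\circ$ is a Bessel vector.

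Apply Lemma 1 at frequency $\omega_0$ with $b_j=s^{-1/2}$. The term subtracted in $\mathcal R_{\omega_0}$ has $L^2$ norm at most $C\exp(-c\ell^2)$. Consequently
$$\big(\mathbb E_\beta|\mathbb E[e\exp(i\omega\tilde Z)]|_q^q\big)^{1/q}\le C\exp(-c\ell^2).$$
The weight in the integral has total mass at most $C\ell$, so Minkowski's inequality finishes the proof. ∎

*Proof of Theorem 1.* The Bessel property and (8) give $|v|_2\le\sqrt L\|S-1\|_2\le C/\sqrt s$ and $|r(f)|_2\le C$. The latter settles bounded $s$, and also the case $q=2$, $p\ge s^2$.

Let $q>2$ and let $e$ be a subvector of $X/\sqrt L$ of length $m$. Define a vector-valued signed measure on $\mathbb R$ by
$$\Lambda(E)=\mathbb E[e\,\mathbb I(Z\in E)]-\int_E\phi(z)\left\{z\,\mathbb E[eZ]+\tfrac12(z^2-1)\mathbb E[eS]\right\}dz.$$
Since $\mathbb Ee=0$, it has total mass zero and Fourier transform $\mathbb E[e\mathcal R_\omega]$. The corresponding subvector of $r(f)$ is $\sqrt L\int f\,d\Lambda$.

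Write $f=\int_0^1\mathbb I(f>x)\,dx$. Each set $\{f>x\}$ is empty, the whole line or an upper half-line. Closed half-lines are limits of open ones, so it suffices to bound $\sup_t|\Lambda(t,\infty)|_q$.

First replace $\mathbb I(z>t)$ by
$$\Phi(\Omega(z-t))=\frac12+\frac1\pi\int_0^\infty\sin(\omega(z-t))\exp\Big(-\frac{\omega^2}{2\Omega^2}\Big)\frac{d\omega}\omega .$$
Fubini's theorem applies because $\Lambda$ has a finite first moment. It gives
$$\sup_t\Big|\int\Phi(\Omega(z-t))\,\Lambda(dz)\Big|_q\le\frac1\pi\int_0^\infty|\mathbb E[e\mathcal R_\omega]|_q\exp\Big(-\frac{\omega^2}{2\Omega^2}\Big)\frac{d\omega}\omega.$$
For $\omega\le\ell^3$, apply Lemma 1 conditionally on the magnitudes $|\beta_j|$. For $\omega>\ell^3$, use Lemma 2 and the Gaussian decay of the subtracted term. The right side then has $L^q$ norm in $\beta$ at most $C\min(m,s^2)^{1/q}/s$.

The smoothing error $\eta_t(z)=\mathbb I(z>t)-\Phi(\Omega(z-t))$ satisfies $\eta_t(z)^2\le\exp(-\Omega^2(z-t)^2/2)$. Its integral against the second part of $\Lambda$ has Euclidean norm at most $C/\Omega$. For the first part, the Bessel property gives
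$$|\mathbb E[e\,\eta_t(Z)]|_2^2\le\mathbb E\exp\Big(-\frac{\Omega^2(Z-t)^2}2\Big)\le\frac2\Omega\int_0^\infty|\mathbb E\exp(i\omega Z)|\,\phi\Big(\frac\omega\Omega\Big)d\omega\le\frac{\ell^3}\Omega+J(1).$$
This holds uniformly in $t$. By Lemma 2, the smoothing error contributes at most $C/s$.

Taking $m=p$ proves (4) for $q>2$. Taking $m=1$ and $q=3$ gives $\mathbb E_\beta\sup_fr_j(f)^2\le C/s^2$ for each $j$. Summing over $j$ proves the remaining case $q=2$, $p<s^2$. ∎

*Proof of Theorem 2.* Let $W\sim N(0,I_s)$. For $m=\min\{p-s,\binom s2\}$ distinct pairs $j<l$, introduce the predictor
$$X_{jl}=\mathrm{sign}(W_jW_l)\,|G_{jl}|,$$
where the $G_{jl}$ are standard normal and independent of each other and of $W$. Any remaining predictors are independent standard normal variables. The design has a density and standard normal marginals. Changing signs of coordinates of $W$ shows that $H=I$ and $v=0$. Thus $r(f)_{T'}=\mu_{T'}$.

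Put $\kappa^2=\beta_j^2+\beta_l^2$. Conditioning on $(W_j,W_l)$ multiplies the $L^2$ norm of the degree $k$ Hermite component of $f(Z)$ by $\kappa^k$. The conditioned component of degree two is
$$\tfrac12c_2\{(\beta_jW_j+\beta_lW_l)^2-\kappa^2\}.$$
The constant and the odd components are orthogonal to $\mathrm{sign}(W_jW_l)$. The components of degree at least four have total norm at most $\kappa^4$. Hence
$$\left|\mathbb E[X_{jl}f(Z)]-(2/\pi)^{3/2}c_2\beta_j\beta_l\right|\le\kappa^4\le C/s^2.$$
For large $s$, each of these $m$ coordinates has absolute value at least $c|c_2|/s$. Finally, $m\ge\min(p,s^2)/3$. ∎

## B Results from Subsection 2.3

Write $\nabla Q(\theta)=\hat H\theta-\hat\mu$, where
$$\hat H=\frac1n\sum_iX^{(i)}X^{(i)\prime},\qquad\hat\mu=\frac1n\sum_i(R_i/n-1/2)X^{(i)}.$$
If $n\ge C\log(2p/a)$, then with probability at least $1-a$,
$$\max_{j,l}|\hat H_{jl}-H_{jl}|+|(\hat H-H)\beta|_\infty+|\hat\mu-\mu|_\infty\le C\sqrt{\frac{\log(2p/a)}n}.\tag{12}$$
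Indeed, the variables $X_jX_l$, $X_jZ$ and $X_j(F(Y)-1/2)$ are uniformly subexponential, so Bernstein's inequality and a union bound apply to their averages. Replacing $F(Y^{(i)})$ by $R_i/n$ changes coordinate $j$ by at most $\hat H_{jj}^{1/2}\max_i|R_i/n-F(Y^{(i)})|$. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], this maximum exceeds $x$ with probability at most $2\exp(-2nx^2)$.

*Proof of Theorem 3.* The assumption on $H^{-1}$ implies that the eigenvalues of $H$ are at least $1/L$. Multiplying (3) by $\beta'$ gives, on $\mathcal B$,
$$|\gamma_\beta-c_1|\le L\left(|v|_2+\sqrt s\,|r(f)|_\infty\right)\le Cs^{-1/4}.\tag{13}$$
So it suffices to prove (5) with $c_1\beta$ in place of $\gamma_\beta\beta$.

Work on the event (12), with $K$ so large that its right side is at most $1/(72Ls)$. Let $\Delta=\hat\theta-c_1\beta$. The optimality conditions give
$$\hat H\Delta=\tfrac12c_2v+\eta-\lambda z,\tag{14}$$
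where $z$ is a subgradient of $|\cdot|_1$ at $\hat\theta$ and
$$\eta=r(f)+\hat\mu-\mu+c_1(H-\hat H)\beta.$$
For large $s$ we have $|\eta|_\infty\le\lambda/2$ and $|v|_2\le\lambda\sqrt s$. Since $\Delta'z\ge|\Delta|_1-2|\Delta_T|_1$, multiplying (14) by $\Delta'$ yields
$$\Delta'\hat H\Delta+\tfrac\lambda2|\Delta|_1\le3\lambda\sqrt s\,|\Delta|_2.$$

In particular $|\Delta|_1\le6\sqrt s|\Delta|_2$, and (12) then gives $\Delta'\hat H\Delta\ge|\Delta|_2^2/(2L)$. It follows that $|\Delta|_1\le36L\lambda s$, and hence $|(\hat H-H)\Delta|_\infty\le\lambda/2$. Returning to (14), we get $|H\Delta-\frac12c_2v|_\infty\le2\lambda$. Applying $H^{-1}$ finishes the proof. ∎

The next lemma solves the extremal problem behind (7). Let
$$f_t(z)=\tfrac12\Phi(t)\,\mathbb I(z\le t)+\Phi(z)\,\mathbb I(z>t).$$
This is $\mathbb E(U\mid G=z)$, where $U$ is the uniformly distributed rank of $\max(G,t)$ with ties broken at random. Integration by parts gives $c_1(f_t)=A(t)$ and $c_2(f_t)=B(t)$.

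**Lemma 3.** *Let $U$ be uniform on $[0,1]$ and suppose that $f(z)=\mathbb E(U\mid G=z)$ is nondecreasing. If $c_1(f)\ge\gamma$ with $0<\gamma<1/(2\sqrt\pi)$, then $|c_2(f)|/c_1(f)\le h(\gamma)$. The function $h$ is continuous and strictly decreasing from $\infty$ to $0$.*

*Proof.* Let $t=A^{-1}(\gamma)$ and $\chi(z)=z^2-1-\alpha z$. Choose $\alpha$ so that $\mathbb E(\chi(G)\mid G\le t)=\chi(t)$. This is a linear equation in $\alpha$ with a nonzero coefficient.

The convex quadratic $\chi-\chi(t)$ must change sign on $(-\infty,t)$, so its second root $z_1$ is smaller than $t$. Therefore $\bar\chi(z)=\chi(\max(z,t))$ is nondecreasing. The difference $\chi-\bar\chi$ has Gaussian mean zero, is positive below $z_1$, and is nonpositive above $z_1$. Hence
$$\mathbb E(\chi-\bar\chi)(G)f(G)=\mathbb E(\chi-\bar\chi)(G)\,[f(G)-f(z_1)]\le0.$$

Among all couplings of $G$ and $U$, the expectation $\mathbb E\bar\chi(G)U$ is largest for $U=\Phi(G)$. Consequently
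$$\mathbb E\chi(G)f(G)\le\mathbb E\bar\chi(G)U\le\mathbb E\bar\chi(G)\Phi(G)=\mathbb E\chi(G)f_t(G).$$
For the last equality, the integrands agree on $\{G>t\}$, and both have conditional mean $\chi(t)\Phi(t)/2$ on $\{G\le t\}$.

We have shown that $c_2(f)-\alpha c_1(f)\le B(t)-\alpha A(t)$. The right side equals $\mathrm{Cov}(\bar\chi(G),\Phi(G))$, which is positive. Thus
$$\frac{c_2(f)}{c_1(f)}\le\alpha+\frac{B(t)-\alpha A(t)}{c_1(f)}\le\frac{B(t)}{A(t)},$$
and the second inequality is strict if $c_1(f)>\gamma$. Replacing $(G,U)$ by $(-G,1-U)$ preserves $c_1$ and changes the sign of $c_2$, which gives the bound on $|c_2|$.

The strict inequality, applied to $f_{t'}$ with $t'<t$, shows that $h$ is strictly decreasing. Continuity and the limits follow from the formulas for $A$ and $B$. ∎

*Proof of Theorem 4.* Admissible designs satisfy Assumption 1 by the Hanson–Wright inequality. We work on $\mathcal B\cap\{\gamma_\beta\ge\gamma\}$ and on the event of Theorem 3 with $a=1/p$.

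First we pass to a normal index. Let $F_G$ be the distribution function of $g(G,\varepsilon)$, with $G$ independent of $\varepsilon$, and let $f_G(z)=\mathbb EF_G(g(z,\varepsilon))$. Strict monotonicity of $g$ makes $F_G$ continuous. So $F_G(g(G,\varepsilon))$ is uniform, and Lemma 3 applies to $f_G$.

Each set $\{z:g(z,\varepsilon)\le y\}$ is a half-line, the whole line or empty. The Berry–Esseen theorem [2] therefore gives
$$\sup|f-f_G|\le\sup|F-F_G|\le C\,\mathbb E|\xi|^3\sum_j|\beta_j|^3\le C/\sqrt s,\tag{15}$$
uniformly over links and noise laws. By (13), (15), Lemma 3 and the continuity of $h$,
$$|c_2|/\gamma_\beta\le h(\gamma)+o(1).$$

For $j\in T$, independence gives $v_j=\beta_j^2\,\mathbb E\xi^3=O(1/s)$. Since $H=I$, Bessel's inequality gives $|v|_2^2\le\mathrm{Var}\,S=(\mathbb E\xi^4-1)\sum_j\beta_j^4$. Subtracting the coordinates in $T$, we obtain
$$\sum_{l\notin T}v_l^2\le d\sum_j\beta_j^4=(\rho d+o(1))\beta_{\min}^2 .$$
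It follows that
$$\sum_{l\notin T}(c_2v_l/2)^2\le(N(\gamma)+o(1))\,(\gamma_\beta\beta_{\min})^2.\tag{16}$$

By (5), uniformly in $j\in T$ and $l\notin T$,
$$\hat\theta_j=\gamma_\beta\beta_j+o(s^{-1/2}),\qquad\hat\theta_l=c_2v_l/2+o(s^{-1/2}).$$
As $\gamma_\beta\beta_{\min}\ge c/\sqrt s$, every index counted by $V$ contributes at least $(1-o(1))(\gamma_\beta\beta_{\min})^2$ to (16). Hence $V\le N(\gamma)+o(1)$. Since $V$ is an integer, $V\le N(\gamma)$ for large $s$.

Finally, (16) gives $\max_{l\notin T}|\hat\theta_l|\le(\sqrt{N(\gamma)}+o(1))\gamma_\beta\beta_{\min}$, while $\min_{j\in T}|\hat\theta_j|=(1+o(1))\gamma_\beta\beta_{\min}$. This proves the claim about $\hat T$. ∎

*Proof of Theorem 5.* **The link.** Choose $t<A^{-1}(\gamma)$ such that $\rho dB(t)^2/(4A(t)^2)>k$. For small $\delta>0$ let
$$g(z,\varepsilon)=\max(z,t)+\delta\varepsilon+\delta^2z,\qquad\varepsilon\sim N(0,1).$$
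This link is strictly increasing, and $F$ is continuous and strictly increasing. We have $f_G(z)=P(g(G,\tilde\varepsilon)\le g(z,\varepsilon))$, where $\tilde\varepsilon$ is an independent copy of $\varepsilon$. As $\delta\to0$, this converges to $f_t(z)$. Hence $c_1(f_G)\to A(t)>\gamma$ and $c_2(f_G)\to B(t)$.

**The design.** Subtract from $\min(\xi^2,M_0)$ its $L^2$ projection on the span of $1$ and $\xi$, and normalize the result to unit variance. Call it $\psi(\xi)$. This variable is subgaussian. As $M_0\to\infty$, it converges in $L^2$ to $(\xi^2-1-\xi\,\mathbb E\xi^3)/\sqrt d$, so $\kappa=\mathbb E[\psi(\xi)\xi^2]\to\sqrt d$.

Fix $\delta$ and $M_0$ so that $c_1(f_G)>\gamma$ and
$$\vartheta^2:=\frac{(1-\delta)\rho\kappa^2}{4k}\left(\frac{c_2(f_G)}{c_1(f_G)}\right)^2>1,\qquad\vartheta>0 .$$
Define the irrelevant predictors by
$$X_{s+l}=\sqrt{\frac{1-\delta}k}\ \frac{\sum_{j\in T}a_j^2\,\psi(X_j)}{(\sum_ja_j^4)^{1/2}}+G_l,\qquad l=1,\dots,k.$$
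Here $(G_1,\dots,G_k)$ is a centred normal vector, independent of $X_T$, with the nonsingular covariance matrix $I-(1-\delta)\mathbf 1\mathbf 1'/k$. Then $H=I$, and the subgaussian constants do not depend on $s$. So the design is admissible. It has a density if $\xi$ does.

Let $j_0$ be any index minimizing $a_j$. For $l\notin T$,
$$v_l=\sqrt{\frac{1-\delta}k}\ \frac{\kappa\sum_ja_j^2\beta_j^2}{(\sum_ja_j^4)^{1/2}}=\left(\kappa\sqrt{\frac{(1-\delta)\rho}k}+o(1)\right)|\beta_{j_0}|.$$
On $\mathcal B$, relations (13) and (15) give $\gamma_\beta=c_1(f_G)+o(1)$, which proves (a). Moreover $v_{j_0}=O(1/s)$, so (3) and (15) give
$$|\mu_l|-|\mu_{j_0}|=(\vartheta-1+o(1))\,c_1(f_G)\,|\beta_{j_0}|\ge c/\sqrt s,\qquad l\notin T.\tag{17}$$

**The estimators.** Work on the event (12) with $a=1/p$, whose right side is $o(1/s)$. Since $p=s+k$, for large $s$ the eigenvalues of $\hat H$ exceed $1/2$ and $|\hat\mu|_2\le2$. In addition, every row of $\hat H-I$ has Euclidean norm $o(s^{-1/2})$.

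Let $\theta$ minimize $Q(\theta)+\sum_j\lambda_j|\theta_j|$, where the penalties $\lambda_j\in[0,\infty]$ are arbitrary and may depend on the data. Comparison with the zero vector gives $\theta'\hat H\theta/2\le\theta'\hat\mu$, so $|\theta|_2\le8$. The optimality conditions read
$$|\theta_j|=\left(|\hat\mu_j+((I-\hat H)\theta)_j|-\lambda_j\right)_+=\left(|\mu_j|+o(s^{-1/2})-\lambda_j\right)_+ ,$$
where the error term is uniform over $j$ and over all penalties. By (17), for $l\notin T$,
$$\lambda_l\le\lambda_{j_0}\quad\Longrightarrow\quad|\theta_l|\ge|\theta_{j_0}|.\tag{18}$$

With equal penalties, (18) gives $|\hat\theta_l|\ge|\hat\theta_{j_0}|$ for all $l\notin T$ and all $\lambda\ge0$. This proves (b), and also (c) for plain and thresholded RankLasso. It further implies $w(|\hat\theta_l|)\le w(|\hat\theta_{j_0}|)$, so a second application of (18) proves (c) for weighted RankLasso. If all $a_j=1$, every element of $T$ can serve as $j_0$. ∎
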